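# A Three-Point Lower Bound for the Modified Extragradient Method, and the Coupling Patterns That Require Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a translation-invariant, inverse-strongly monotone three-point operator on the nonnegative cone of $\ell^2(\mathbb Z)$ whose variational inequality has a unique solution. On this problem the relative error of the modified extragradient method of Yao, Noor, and Liou lies between $0.49\prod_{k<n}(1-\alpha_k)$ and $\prod_{k<n}(1-\alpha_k)$, where the $\alpha_k\in[0,1)$ are the regularization parameters. This holds for every nonzero feasible starting point and all step sizes in the classical range. For box constraints in $\ell^2$, we also determine the coupling graphs on which the unregularized method, with a constant admissible step, converges strongly for every solvable inverse-strongly monotone problem. They are the graphs in which no directed walk visits infinitely many vertices.

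## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $A:C\to H$ is $\alpha$-inverse-strongly monotone for some $\alpha>0$, that is,
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\qquad x,y\in C.\tag{1.1}$$
We write $VI(C,A)$ for the set of points $z\in C$ satisfying
$$\langle Az,x-z\rangle\ge0,\qquad x\in C.\tag{1.2}$$
We study the following method for finding such a point.

*Algorithm 1.1.* Choose $x_0\in C$, parameters $\alpha_n\in[0,1)$, and steps $\lambda_n,\mu_n\in[0,2\alpha]$. Put
$$y_n=P_C[(1-\alpha_n)(x_n-\lambda_nAx_n)],\qquad x_{n+1}=P_C(y_n-\mu_nAy_n).\tag{1.3}$$

We speak of a *constant step* when $\lambda_n=\mu_n=\lambda\in(0,2\alpha)$. With a constant step and $\alpha_n=0$, this is Noor's modified extragradient method [2], which converges weakly if a solution exists. Yao, Noor, and Liou [1] introduced the factor $1-\alpha_n$. For a constant step and positive $\alpha_n$, they proved strong convergence to the minimum-norm solution under the conditions
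$$\text{(C1) }\ \alpha_n\to0,\qquad\text{(C2) }\ \sum_n\alpha_n=\infty,\qquad\text{(C3) }\ \alpha_{n+1}/\alpha_n\to1.$$

Some modification of Noor's method is known to be necessary. Weak convergence without strong convergence was exhibited by Genel and Lindenstrauss [3] for averaged mappings, by Baillon [4] for gradient flows, by Güler [5] for proximal iterations, and by Hundal [6] for alternating projections; see also [7]. Xu [8] applied Hundal's example to the gradient-projection method. Recently, Bauschke and Tung [9, 10] gave examples in which the Cesàro means also fail to converge strongly. Their paper [10] treats a family of cones and all nonzero orbits starting on the generating rays. In the positive direction, odd averaged mappings have strongly convergent iterates [11].

To our knowledge, none of these counterexamples has a translation-invariant local formula or comes with a lower bound uniform over all feasible starting points and all steps. They leave room for the hope that (C2) can be weakened for operators with a simple local structure. We test this hope on
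$$(Ax)_i=x_i-\sqrt{\frac{x_{i-1}^2+x_{i+1}^2}{2}},\qquad C=\{x\in\ell^2(\mathbb Z):x\ge0\}.\tag{1.4}$$
Here $\alpha=1/2$ and the only solution is $0$. With
$$\beta_n=\prod_{k<n}(1-\alpha_k),\tag{1.5}$$
we show that every run of Algorithm 1.1 satisfies
$$(2\pi\mathrm e)^{-1/4}\beta_n\|x_0\|\le\|x_n\|\le\beta_n\|x_0\|.$$
Thus all evaluations of $A$ together reduce the error by a factor of less than $2.04$. The proof bounds the loss of norm by the information that the position of a random walk carries about whether the walk has just moved.

We then characterize the patterns of dependence between coordinates for which (C2) can be deleted without losing strong convergence to a solution, when $C$ is a box.

## 2. Preliminaries

Suppose that $VI(C,A)\ne\emptyset$ and $0<\lambda<2\alpha$, and let $S=P_C(I-\lambda A)$. We use these standard facts about the averaged mapping $S$; see [8, 12].

(i) $S$ is nonexpansive, and its fixed point set is the closed convex set $VI(C,A)$. This description of the fixed points holds for every $\lambda>0$.

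(ii) There is $c>0$ such that $\|Sx-z\|^2\le\|x-z\|^2-c\|x-Sx\|^2$ for $x\in C$ and $z\in VI(C,A)$.

(iii) If $u_n\rightharpoonup u$ and $u_n-Su_n\to0$, then $Su=u$. Every orbit $\{S^nx\}$ converges weakly to a fixed point.

**Lemma 2.1** (see [13]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\alpha_n)s_n+\alpha_nd_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, and $\limsup d_n\le0$. Then $s_n\to0$.*

Let $V$ be a countable set, $\ell^2_+(V)$ the nonnegative cone of $\ell^2(V)$, and $e_i$ the unit vectors. Squares, square roots, and inequalities of vectors are taken coordinatewise. Matrices act on row vectors and have norm $\|M\|=\sup_i\sum_j|m_{ij}|$. For a stochastic matrix $M=(m_{ij})$ on $V$, define
$$T_Mx=\sqrt{x^2M},\qquad A_M=I-T_M,\qquad S_\theta=I-\theta A_M\quad(0\le\theta\le1).\tag{2.1}$$
We call $U=S_{\theta_n}\cdots S_{\theta_1}$ an *$M$-product* of *duration* $\theta_1+\dots+\theta_n$. The nonexpansiveness in the next lemma is the classical contraction of the Hellinger distance by Markov kernels.

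**Lemma 2.2.** *Let $M$ and $M'$ be stochastic matrices on $V$.*

*(a) $T_M$ is nonexpansive and preserves norms, and $A_M$ is $\frac12$-inverse-strongly monotone. Moreover,*
$$VI(\ell^2_+(V),A_M)=\{x\in\ell^2_+(V):x^2M=x^2\}.$$

*(b) $S_\theta$ is a nonexpansive, positively homogeneous, order-preserving self-map of $\ell^2_+(V)$, and*
$$\|S_\theta x\|^2=\|x\|^2-\theta(1-\theta)\|A_Mx\|^2,\tag{2.2}$$
$$(S_\theta x)^2\le x^2\big((1-\theta)I+\theta M\big).\tag{2.3}$$

*(c) Every $M$-product $U$ satisfies $\|Ux\|^2\ge\sum_ix_i^2\|Ue_i\|^2$ for $x\in\ell^2_+(V)$.*

*(d) $\|T_Mx-T_{M'}x\|^2\le\|M-M'\|\,\|x\|^2$.*

*Proof.* (a) The rows of $M$ sum to one, so $\|T_Mx\|=\|x\|$. The triangle inequality in a weighted $\ell^2$ space gives
$$|(T_Mx)_j-(T_My)_j|^2\le\sum_im_{ij}(x_i-y_i)^2.$$
Summing over $j$ proves nonexpansiveness, which is equivalent to (1.1) for $A_M$ with $\alpha=1/2$. Since $x-A_Mx=T_Mx\ge0$, the solutions on the cone are the fixed points of $T_M$.

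(b) These assertions follow from $S_\theta=(1-\theta)I+\theta T_M$, part (a), and convexity of the square.

(c) For $x,y\ge0$ put $x\oplus y=\sqrt{x^2+y^2}$. Then $T_M(x\oplus y)=T_Mx\oplus T_My$. The triangle inequality in $\mathbb R^2$ yields $S_\theta(x\oplus y)\ge S_\theta x\oplus S_\theta y$. By order preservation, the same inequality holds for $U$. Hence
$$\|U(x\oplus y)\|^2\ge\|Ux\|^2+\|Uy\|^2.$$
Homogeneity gives (c) for finitely supported $x$, and continuity gives the general case.

(d) Apply $|\sqrt a-\sqrt b|^2\le|a-b|$ in each coordinate and sum. ∎

If $C=\ell^2_+(V)$, $A=A_M$, and $\lambda_n,\mu_n\in[0,1]$, the projections in (1.3) act trivially. By homogeneity,
$$x_n=\beta_nS_{\mu_{n-1}}S_{\lambda_{n-1}}\cdots S_{\mu_0}S_{\lambda_0}x_0.\tag{2.4}$$
In particular, $\|x_n\|\le\beta_n\|x_0\|$.

We also need some elementary information theory [14]. Logarithms are natural, $h$ denotes Shannon entropy, and $\mathcal I$ denotes mutual information. Let $\nu$ be a finitely supported probability vector, and let $\rho\ge0$ be finitely supported and positive on the support of $\nu$. Put
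$$D(\nu\|\rho)=\sum_{\nu_j>0}\nu_j\log\frac{\nu_j}{\rho_j}.$$
For a stochastic matrix $M$ with finitely supported rows, the log-sum inequality gives
$$D(\nu M\|\rho M)\le D(\nu\|\rho),\qquad D(\nu\|\rho)\ge-\log\sum_j\rho_j.\tag{2.5}$$
An integer-valued random variable $X$ of finite variance satisfies
$$h(X)\le\tfrac12\log\!\big(2\pi\mathrm e\,(\operatorname{Var}X+\tfrac1{12})\big).\tag{2.6}$$
Indeed, adding an independent uniform variable on $[0,1]$ produces a variable with differential entropy $h(X)$, and the Gaussian maximizes differential entropy at a given variance.

**Lemma 2.3.** *Let $M$ be stochastic with finitely supported rows, let $i\in V$, and let $\theta_1,\dots,\theta_n\in[0,1]$. Start a Markov chain at $X_0=i$. At time $k$, draw $\xi_k\in\{0,1\}$ independently of the past, with $\mathbb P(\xi_k=1)=\theta_k$. The chain stays in place if $\xi_k=0$ and makes a transition according to $M$ if $\xi_k=1$. Then*
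$$\log\|S_{\theta_n}\cdots S_{\theta_1}e_i\|^2\ge-\sum_{k=1}^n\mathcal I(\xi_k;X_k).\tag{2.7}$$

*Proof.* Let $\nu_k$ be the law of $X_k$, and let $\rho_k=(S_{\theta_k}\cdots S_{\theta_1}e_i)^2$. By induction, $\nu_k$ and $\rho_k$ have the same finite support. Fix $k$ and write
$$w_0=1-\theta_k,\quad w_1=\theta_k,\qquad\nu^{(s)}=\nu_{k-1}M^s,\quad\rho^{(s)}=\rho_{k-1}M^s\quad(s=0,1).$$
Then $\nu_k=\sum_sw_s\nu^{(s)}$ and $\sqrt{\rho_k}=\sum_sw_s\sqrt{\rho^{(s)}}$.

For $j$ in the support of $\nu_k$, the numbers $\omega_s(j)=w_s\nu^{(s)}(j)/\nu_k(j)$ sum to one. Omitting terms with $\omega_s(j)=0$, we have
$$\sqrt{\frac{\rho_k(j)}{\nu_k(j)}}=\sum_s\omega_s(j)\sqrt{\frac{\nu_k(j)}{\nu^{(s)}(j)}\cdot\frac{\rho^{(s)}(j)}{\nu^{(s)}(j)}}.$$
Take logarithms and apply Jensen's inequality. Multiplying by $-2\nu_k(j)$ and summing over $j$, we obtain
$$D(\nu_k\|\rho_k)\le\sum_{w_s>0}w_sD(\nu^{(s)}\|\nu_k)+\sum_{w_s>0}w_sD(\nu^{(s)}\|\rho^{(s)}).$$
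The first sum equals $\mathcal I(\xi_k;X_k)$. By (2.5), the second is at most $D(\nu_{k-1}\|\rho_{k-1})$. Since $D(\nu_0\|\rho_0)=0$, it follows that $D(\nu_n\|\rho_n)\le\sum_k\mathcal I(\xi_k;X_k)$. The second inequality in (2.5) now gives (2.7). ∎

## 3. Main Results

We begin with the three-point operator.

**Theorem 3.1.** *Let $C$ and $A$ be given by (1.4). Then $A$ is $\frac12$-inverse-strongly monotone and $VI(C,A)=\{0\}$. For all $x_0\in C$, $\alpha_n\in[0,1)$, and $\lambda_n,\mu_n\in[0,1]$, the sequence (1.3) satisfies*
$$(2\pi\mathrm e)^{-1/4}\beta_n\|x_0\|\le\|x_n\|\le\beta_n\|x_0\|,\qquad n\ge0.\tag{3.1}$$
*In particular, if $x_0\ne0$, it converges strongly to the solution if and only if (C2) holds.*

*Proof.* We have $A=A_M$, where $M$ is the transition matrix of the simple random walk on $\mathbb Z$. A vector $\rho$ with $\rho M=\rho$ is an affine function of the index, so it vanishes if it is summable. Lemma 2.2(a) gives the first assertions.

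By (2.4), Lemma 2.2(c), and translation invariance, (3.1) will follow from
$$\|S_{\theta_n}\cdots S_{\theta_1}e_0\|^2\ge(2\pi\mathrm e)^{-1/2}\qquad\text{for all }\theta_1,\dots,\theta_n\in[0,1].\tag{3.2}$$

Realize the chain of Lemma 2.3 as $X_k=X_{k-1}+\xi_k\zeta_k$, where $X_0=0$, the $\zeta_k$ are uniform on $\{-1,1\}$, and all $\xi_k,\zeta_k$ are independent. Put
$$W_k=X_{k-1}+\zeta_k,\qquad t_k=\theta_1+\dots+\theta_k,\qquad\tau_k=1+t_{k-1}.$$
Independence gives $\mathcal I(\zeta_k;W_k)=h(W_k)-h(X_{k-1})$ and
$$\mathcal I(\xi_k;X_k)=h(X_k)-(1-\theta_k)h(X_{k-1})-\theta_kh(W_k).$$
Consequently,
$$\sum_{k=1}^n\mathcal I(\xi_k;X_k)=h(X_n)-\sum_{k=1}^n\theta_k\,\mathcal I(\zeta_k;W_k).\tag{3.3}$$
Since $\operatorname{Var}X_n=t_n$, inequality (2.6) yields
$$h(X_n)\le\tfrac12\log(2\pi\mathrm e)+\tfrac12\log(1+t_n).\tag{3.4}$$

We next show that the last sum in (3.3) cancels this growth. Let $p$ be the law of $\zeta_k$ and let $\Lambda(s)=\log\sum_jp_j\mathrm e^{sj}$. Apply the second inequality in (2.5) with $\rho_j=p_j\mathrm e^{sj}$. For every probability vector $\nu$ carried by the support of $p$, it gives
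$$D(\nu\|p)\ge s\sum_jj\nu_j-\Lambda(s).$$
Take for $\nu$ the conditional law of $\zeta_k$ given $W_k$, put $s=rW_k$, and average. For every real $r$, we get
$$\mathcal I(\zeta_k;W_k)\ge r\,\mathbb E(\zeta_kW_k)-\mathbb E\Lambda(rW_k).\tag{3.5}$$

Here $\Lambda(s)=\log\cosh s\le s^2/2$, $\mathbb E(\zeta_kW_k)=1$, and $\mathbb EW_k^2=\tau_k$. The choice $r=1/\tau_k$ gives $\mathcal I(\zeta_k;W_k)\ge1/(2\tau_k)$. Hence
$$\sum_{k=1}^n\theta_k\,\mathcal I(\zeta_k;W_k)\ge\frac12\sum_{k=1}^n\frac{t_k-t_{k-1}}{1+t_{k-1}}\ge\frac12\log(1+t_n).\tag{3.6}$$
By (3.3), (3.4), and (3.6), we have $\sum_k\mathcal I(\xi_k;X_k)\le\frac12\log(2\pi\mathrm e)$. Lemma 2.3 proves (3.2).

Finally, $\beta_n\to0$ if and only if $\sum\alpha_n=\infty$. ∎

For other finite stencils of this form, the mean of the weights decides whether regularization is needed.

**Theorem 3.2.** *Let $p$ be a finitely supported probability vector on $\mathbb Z$ with $p_0<1$, and let $m=\sum_jjp_j$. Put $C=\ell^2_+(\mathbb Z)$ and*
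$$(Ax)_i=x_i-\Big(\sum_jp_jx_{i-j}^2\Big)^{1/2}.$$
*Then $A$ is $\frac12$-inverse-strongly monotone and $VI(C,A)=\{0\}$. For all $x_0\in C$ and $\alpha_n\in[0,1)$, the sequence (1.3) has the following properties.*

*(a) If $m=0$, then $\|x_n\|\ge c_p\beta_n\|x_0\|$ for all steps in $[0,1]$, where $c_p>0$ depends only on $p$.*

*(b) If $m\ne0$ and the step is a constant $\lambda\in(0,1)$, then $\|x_n\|/\beta_n\to0$. In particular, Noor's method converges strongly.*

*Proof.* We have $A=A_M$ with $m_{ij}=p_{j-i}$. If $\rho\in\ell^1(\mathbb Z)$ and $\rho M=\rho$, then the Fourier transforms satisfy $(1-\hat p)\hat\rho=0$. The trigonometric polynomial $1-\hat p$ is nonzero and $\hat\rho$ is continuous, so $\rho=0$. Lemma 2.2(a) gives the first assertions.

(a) Use the notation of the preceding proof, now with $\zeta_k$ distributed according to $p$. Its variance $\sigma^2$ is positive. Relations (3.3) and (3.5) remain valid. Below, $K_1,K_2,K_3$ depend only on $p$.

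Since $p$ has finite support, $\Lambda'''$ is bounded. Therefore $\Lambda(s)\le\sigma^2s^2/2+K_1|s|^3$ for all real $s$. By independence,
$$\mathbb E(\zeta_kW_k)=\sigma^2,\qquad\mathbb EW_k^2=\sigma^2\tau_k,\qquad\mathbb EW_k^4\le3\sigma^4\tau_k^2+\tau_k\mathbb E\zeta_1^4.$$
Taking $r=1/(\sigma^2\tau_k)$ in (3.5) and using Hölder's inequality, we obtain
$$\mathcal I(\zeta_k;W_k)\ge\frac1{2\tau_k}-K_2\tau_k^{-3/2}.$$
Since $1+t_k\le2\tau_k$, we have
$$\sum_k\theta_k\tau_k^{-3/2}\le2^{3/2}\int_0^\infty(1+t)^{-3/2}\,dt=2^{5/2}.$$
Also, $h(X_n)\le K_3+\frac12\log(1+t_n)$ by (2.6). Thus (3.3) is at most $K_3+2^{5/2}K_2$. Lemmas 2.3 and 2.2(c), together with (2.4), prove (a).

(b) By (2.4), nonexpansiveness, and density, it suffices to show that $u_n=S_\lambda^nx\to0$ for finitely supported $x\ge0$. Put $Q=(1-\lambda)I+\lambda M$. By (2.3),
$$u_n^2\le x^2Q^n,\qquad(T_Mu_n)^2\le x^2Q^nM.$$
The random walk with transition matrix $Q$ has bounded increments of mean $\lambda m$. Hence there is $K>0$, independent of $n$, such that
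$$\sum_i(i-\lambda mn)^2\big(u_n(i)+(T_Mu_n)(i)\big)^2\le K(n+1).$$
On the other hand,
$$m\|u_n\|^2=\sum_i(i-\lambda mn)\big((T_Mu_n)(i)^2-u_n(i)^2\big).$$
The Cauchy–Schwarz inequality gives $m^2\|u_n\|^4\le K(n+1)\|Au_n\|^2$. By (2.2), $\sum_n\|Au_n\|^2<\infty$. Therefore $\sum_n\|u_n\|^4/(n+1)<\infty$. As $\|u_n\|$ is nonincreasing, it tends to zero. ∎

We now turn to arbitrary operators with a prescribed dependence between coordinates. Let $G$ be a directed graph on a countable set $V$, with infinite degrees allowed.

A *box* is a nonempty set $C=\{x\in\ell^2(V):x_i\in C_i\text{ for all }i\}$, where each $C_i\subset\mathbb R$ is a closed interval, possibly unbounded or a single point. Projection onto a box acts coordinatewise.

An operator $A:C\to\ell^2(V)$ has *pattern $G$* if $(Ax)_j$ is determined by $x_j$ and the coordinates $x_i$ with $i\to j$. An *escaping walk* is a sequence $w_0\to w_1\to\cdots$ containing infinitely many distinct vertices. It may repeat vertices.

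**Theorem 3.3.** *Let $G$ be a directed graph on a countable set $V$.*

*(a) Suppose that $G$ has no escaping walk. Let $C$ be a box, and let $A$ be $\alpha$-inverse-strongly monotone with pattern $G$ and $VI(C,A)\ne\emptyset$. With a constant step $\lambda\in(0,2\alpha)$ and under (C1) alone, the sequence (1.3) converges strongly to a solution from every $x_0\in C$. If (C2) also holds, the limit is the minimum-norm solution.*

*(b) Suppose that $G$ has an escaping walk, and let $0<\varepsilon<1$. There are a box $C\ne\{0\}$ and a $\frac12$-inverse-strongly monotone operator $A$ with pattern $G$ such that $VI(C,A)=\{0\}$ and*
$$(1-\varepsilon)\beta_n\|x_0\|\le\|x_n\|\le\beta_n\|x_0\|,\qquad n\ge0,\tag{3.7}$$
*for all $x_0\in C$, $\alpha_n\in[0,1)$, and $\lambda_n,\mu_n\in[0,1]$.*

*Proof of (a).* Put $S=P_C(I-\lambda A)$ and $F=VI(C,A)$.

*Step 1. Every orbit of $S$ converges strongly.* Let $\Omega\subset C$ be the set of points with strongly convergent orbits. For $x\in C$, $x'\in\Omega$, and $n\ge0$, nonexpansiveness gives
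$$\limsup_{k,l\to\infty}\|S^kx-S^lx\|\le2\|S^nx-x'\|.$$
Consequently,
$$\inf_{n\ge0}\operatorname{dist}(S^nx,\Omega)=0\quad\Longrightarrow\quad x\in\Omega.\tag{3.8}$$
In particular, $\Omega$ is closed.

Call $J\subset V$ *forward closed* if no arc leaves $J$. If two points of $C$ agree off such a set, then so do their images under $S$. Call a forward closed set $J$ *tame* if $\Omega$ contains every point of $C$ that agrees off $J$ with some point of $F$. The empty set is tame. We make three observations.

(1) *If $J$ is tame and the restrictions of $S^nx$ to $V\setminus J$ converge strongly, then $x\in\Omega$.* Let $z\in F$ be the weak limit of $S^nx$. The point equal to $S^nx$ on $J$ and to $z$ elsewhere belongs to $\Omega$. Its distance from $S^nx$ tends to zero, so (3.8) applies.

(2) *Every union of tame sets is tame.* First let $J_1,J_2$ be tame, and let $x\in C$ agree with $z\in F$ off $J_1\cup J_2$. The point $x'$ equal to $x$ on $J_1$ and to $z$ elsewhere belongs to $\Omega$. The orbits of $x$ and $x'$ agree off $J_2$, so $x\in\Omega$ by (1). This settles finite unions.

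For an arbitrary union $J$, let $x\in C$ agree with $z\in F$ off $J$. Then $x$ is a limit of points of $C$ that differ from $z$ only on finite subsets of $J$. These points belong to the closed set $\Omega$, and hence so does $x$.

(3) *If $J$ is tame, $J'\supset J$ is forward closed, and $J'\setminus J$ is finite, then $J'$ is tame.* If $x$ agrees with a solution off $J'$, its orbit is constant there. On the finite set $J'\setminus J$, weak convergence implies strong convergence. Now apply (1).

By (2), there is a largest tame set $J^*$. Suppose that $v\notin J^*$, and let $R(v)$ consist of $v$ and the vertices reachable from it. The set $J^*\cup R(v)$ is forward closed and not tame. By (3), $R(v)\setminus J^*$ is infinite.

Thus from any vertex outside $J^*$ we can walk to a previously unvisited vertex outside $J^*$. If $J^*\ne V$, repeating this produces an escaping walk. Hence $J^*=V$, which means that $\Omega=C$.

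*Step 2. The regularized sequence converges strongly.* For $z\in F$, estimates (3.4) and (3.22) of [1] read
$$\|y_n-z\|\le\alpha_n\|z\|+(1-\alpha_n)\|x_n-z\|,\tag{3.9}$$
$$\|y_n-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+2\alpha_n\langle z,z-y_n\rangle.\tag{3.10}$$
They hold for every $\alpha_n\in[0,1)$. Indeed, they follow by comparing $y_n$ with $z=P_C[\alpha_nz+(1-\alpha_n)(z-\lambda Az)]$, since $P_C$ is firmly nonexpansive and $I-\lambda A$ is nonexpansive. As $x_{n+1}=Sy_n$, inequality (3.9) shows that $\{x_n\}$ and $\{y_n\}$ are bounded.

Suppose first that $\sum\alpha_n<\infty$. For some constant $K$ we have $\|x_{n+1}-S^2x_n\|\le K\alpha_n$. By Step 1, the strong limit $z_n=\lim_kS^kx_n$ exists and belongs to $F$. Nonexpansiveness gives
$$\limsup_{k\to\infty}\|x_k-z_n\|\le K\sum_{l\ge n}\alpha_l.$$
Hence $\{x_k\}$ is Cauchy and its limit lies in $F$.

Suppose now that $\sum\alpha_n=\infty$, and take $z=P_F0$. Property (ii) of Section 2 and (3.10) give
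$$\|x_{n+1}-z\|^2\le(1-\alpha_n)\|x_n-z\|^2+\alpha_nd_n,$$
where $d_n=0$ if $\alpha_n=0$, and otherwise
$$d_n=2\langle z,z-y_n\rangle-\frac c{\alpha_n}\|y_n-Sy_n\|^2.$$
Assume that $d_n\ge\eta>0$ along a subsequence. Along it, $\|y_n-Sy_n\|^2=O(\alpha_n)\to0$. By (iii), a weak cluster point $y$ of this subsequence of $\{y_n\}$ belongs to $F$. It satisfies $2\langle z,z-y\rangle\ge\eta$, which contradicts $z=P_F0$. Thus $\limsup d_n\le0$, and Lemma 2.1 yields $x_n\to z$. ∎

*Proof of (b).* List the distinct vertices of an escaping walk as $v_0,v_1,\dots$, in order of first visit. Put $V_j=\{v_0,\dots,v_j\}$ and $V_\infty=\bigcup_jV_j$. Erase the loops from the part of the walk between the first visits to $v_j$ and $v_{j+1}$. This gives a simple directed path $\gamma_j$ from $v_j$ to $v_{j+1}$ whose vertices, except the last, lie in $V_j$.

Let $L_j$ be the matrix on $V_\infty$ with entry $1$ at $(a,b)$ and entry $-1$ at $(a,a)$ for each arc $a\to b$ of $\gamma_j$, and zeros elsewhere. Then $\|L_j\|=2$. We shall choose $q_j\in(0,2^{-j-2}]$ and use the stochastic matrices
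$$M_j=I+\sum_{k<j}q_kL_k,\qquad M=I+\sum_{k\ge0}q_kL_k.$$
The chain $M_j$ cannot leave $V_j$. Its state $v_j$ is absorbing and is reachable from every vertex of $V_j$. Therefore
$$\lim_{N\to\infty}M_j^N(v,v_j)=1,\qquad v\in V_j.\tag{3.11}$$
Put $\delta_j=\varepsilon2^{-j}/10$.

*Step 1. One almost lossless transfer.* Suppose that $q_0,\dots,q_{j-1}$ are fixed, and consider a small $q_j>0$. Let $B$ be the restriction of $M_{j+1}$ to $V_j\times V_j$, and write its spectral radius as $1-\kappa$. By (3.11) for $j+1$, we have $B^N\to0$, so $\kappa>0$. Since $B\ge0$ and $B(v_j,v_j)=1-q_j$, we also have $\kappa\le q_j$.

The Perron–Frobenius theorem provides a probability vector $\nu$ on $V_j$ with $\nu B=(1-\kappa)\nu$. The only exit from $V_j$ under $M_{j+1}$ leads to $v_{j+1}$. Hence
$$\nu M_{j+1}=(1-\kappa)\nu+\kappa e_{v_{j+1}}.\tag{3.12}$$
As $q_j\to0$, every cluster point of $\nu$ is stationary for $M_j$, and therefore equals $e_{v_j}$ by (3.11). Thus every sufficiently small $q_j$ satisfies
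$$\|\sqrt\nu-e_{v_j}\|\le\delta_j,\qquad2\sqrt{2q_j}\le\delta_j.\tag{3.13}$$
Fix such a $q_j$. Then choose a positive integer $N_j$ with
$$\mathrm e^{-\kappa N_j/2}\le\delta_j,\qquad M_{j+1}^{N_j}(v,v_{j+1})\ge\tfrac34\quad(v\in V_j).\tag{3.14}$$

The vectors $\sqrt\nu$ and $e_{v_{j+1}}$ are orthonormal. By (3.12), $T_{M_{j+1}}$ acts on their nonnegative combinations $a\sqrt\nu+be_{v_{j+1}}$ as
$$(a,b)\longmapsto\big(\sqrt{1-\kappa}\,a,\ \sqrt{b^2+\kappa a^2}\big).$$
Apply successively the factors of an $M_{j+1}$-product of duration $t$ to $u_0=\sqrt\nu$. Denote the steps by $\theta_k$ and the resulting points by $u_k$. The coordinate $a$ decreases and $b$ increases, both within $[0,1]$. Therefore
$$\sum_k\theta_k\|A_{M_{j+1}}u_{k-1}\|=\sum_k\|u_k-u_{k-1}\|\le2.$$
Moreover, $\|A_{M_{j+1}}u_k\|^2\le2\kappa$. By (2.2) and (3.13), the final point satisfies
$$1-a^2-b^2\le2\sqrt{2\kappa}\le\delta_j.$$
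Since $1-\sqrt{1-\kappa}\ge\kappa/2$, it also satisfies $a\le\mathrm e^{-\kappa t/2}$. If $t\ge N_j$, then $a\le\delta_j$ and $1-b\le1-b^2\le2\delta_j$. Using (3.13) and nonexpansiveness, we conclude that
$$\|U'e_{v_j}-e_{v_{j+1}}\|\le4\delta_j\tag{3.15}$$
for every $M_{j+1}$-product $U'$ of duration at least $N_j$.

*Step 2. Joining the transfers.* In the recursive choice of the $q_k$, require in addition that
$$q_k\le2^{j-k-1}\frac{\delta_j^2}{(N_j+1)^2},\qquad j<k.$$
This places only finitely many positive upper bounds on each $q_k$. It ensures that
$$\|M-M_{j+1}\|\le\frac{\delta_j^2}{(N_j+1)^2}.\tag{3.16}$$

Let $U$ be an $M$-product of duration $t\in[N_j,N_j+1]$, and let $U'$ be the $M_{j+1}$-product with the same steps. Lemma 2.2(d) and nonexpansiveness give
$$\|Ue_{v_j}-U'e_{v_j}\|\le t\,\|M-M_{j+1}\|^{1/2}\le\delta_j.$$
By (3.15),
$$\|Ue_{v_j}-e_{v_{j+1}}\|\le5\delta_j.\tag{3.17}$$

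Now let $U$ be any $M$-product, and fix $j$. Extend its list of steps by infinitely many steps equal to $1$. Since no step exceeds $1$, we can cut this list into consecutive blocks with durations in $[N_j,N_j+1]$, $[N_{j+1},N_{j+1}+1]$, and so on.

By (3.17) and nonexpansiveness, at the end of each block the orbit of $e_{v_j}$ is within $5\sum_k\delta_k=\varepsilon$ of a unit vector. Norms do not increase along the orbit, so $\|Ue_{v_j}\|\ge1-\varepsilon$. Lemma 2.2(c) yields
$$\|Ux\|\ge(1-\varepsilon)\|x\|,\qquad x\in\ell^2_+(V_\infty).\tag{3.18}$$

*Step 3. The variational inequality.* Regard $C=\ell^2_+(V_\infty)$ as a box in $\ell^2(V)$, and let $A=A_M$, with zero coordinates off $V_\infty$. The positive off-diagonal entries of $M$ correspond to arcs of $G$, so $A$ has pattern $G$. Estimate (3.7) follows from (2.4) and (3.18).

It remains to identify the solutions. By (3.16),
$$\|M^{N_j}-M_{j+1}^{N_j}\|\le N_j\|M-M_{j+1}\|\le\tfrac14.$$
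Thus (3.14) gives $M^{N_j}(v,v_{j+1})\ge\frac12$ for $v\in V_j$. If $\rho\ge0$ is summable and $\rho M=\rho$, then
$$\rho(v_{j+1})\ge\tfrac12\sum_{v\in V_j}\rho(v).$$
Letting $j\to\infty$ gives $\rho=0$. By Lemma 2.2(a), $VI(C,A)=\{0\}$. ∎

*Remark 3.4.* On $V=\mathbb N$, Theorem 3.3(a) applies whenever $(Ax)_j$ depends only on $x_j,x_{j+1},x_{j+2},\dots$. In contrast, dependence on $x_{j-1}$ and $x_j$ alone already permits (3.7). So does an infinite star with arcs in both directions, in which all interaction passes through one scalar coordinate.

Without (C2), the limit in part (a) need not have minimum norm, as $A=0$ and $C=H$ show.

*Remark 3.5.* Moving an orbit from one coordinate direction to the next, with summable losses, is an idea from [3, 4, 6]. Baillon's example couples consecutive coordinates in both directions, with coefficients depending on the index. The operators $T_M$ allow such transfers along any directed walk, uniformly in the steps and the starting point.

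Step 2 in the proof of Theorem 3.3(a) uses standard arguments. In particular, conditions such as (C3) are known to be unnecessary for strongly nonexpansive mappings [15]. The new part of (a) is Step 1. The comparison of entropy growth with variance in Theorem 3.1 is in the spirit of the entropic central limit theorem [16].

*Remark 3.6.* For (1.4), with a constant step $\lambda\in(0,1)$, the Cesàro means of Noor's iterates also fail to converge strongly from every nonzero $x_0\in C$. They converge weakly to $0$, so it suffices to bound their norms below. By order preservation, homogeneity, and translation invariance, we may take $x_0=e_0$.

Let $\nu_k$ be the law of the walk in the proof of Theorem 3.1, with all $\theta_k=\lambda$. Then $x_k^2\le\nu_{2k}$ by (2.3), and $\|x_k\|^2\ge1/5$ by (3.1). Put $E_n=\{i:|i|\le\sqrt{20n}\}$. For $1\le k\le n$, Chebyshev's inequality gives $\sum_{i\in E_n}x_k(i)^2\ge1/10$. Fourier inversion gives
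$$\max_i\nu_{2k}(i)\le\frac1{2\pi}\int_{-\pi}^{\pi}(1-\lambda+\lambda\cos s)^{2k}\,ds=O(k^{-1/2}).$$
Hence $\sum_{i\in E_n}x_k(i)\ge c_\lambda k^{1/4}$ for some $c_\lambda>0$. Average over $k$ and apply the Cauchy–Schwarz inequality, using $|E_n|=O(\sqrt n)$. This yields $\inf_n\|n^{-1}\sum_{k=1}^nx_k\|>0$.

## References

[1] Y. Yao, M. A. Noor, and Y.-C. Liou, "Strong convergence of a modified extragradient method to the minimum-norm solution of variational inequalities," *Abstract and Applied Analysis*, vol. 2012, Article ID 817436, 2012.

[2] M. A. Noor, "A class of new iterative methods for general mixed variational inequalities," *Mathematical and Computer Modelling*, vol. 31, no. 13, pp. 11–19, 2000.

[3] A. Genel and J. Lindenstrauss, "An example concerning fixed points," *Israel Journal of Mathematics*, vol. 22, pp. 81–86, 1975.

[4] J.-B. Baillon, "Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$," *Journal of Functional Analysis*, vol. 28, pp. 369–376, 1978.

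[5] O. Güler, "On the convergence of the proximal point algorithm for convex minimization," *SIAM Journal on Control and Optimization*, vol. 29, pp. 403–419, 1991.

[6] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Analysis*, vol. 57, pp. 35–61, 2004.

[7] H. H. Bauschke, E. Matoušková, and S. Reich, "Projection and proximal point methods: convergence results and counterexamples," *Nonlinear Analysis*, vol. 56, pp. 715–738, 2004.

[8] H.-K. Xu, "Averaged mappings and the gradient-projection algorithm," *Journal of Optimization Theory and Applications*, vol. 150, pp. 360–378, 2011.

[9] H. H. Bauschke and T. T. Tung, "Cesàro means of firmly nonexpansive iterates need not converge strongly," arXiv:2605.25491, 2026.

[10] H. H. Bauschke and T. T. Tung, "A family of alternating projection examples whose Cesàro means fail to converge strongly," arXiv:2611.14829, 2026.

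[11] J.-B. Baillon, R. E. Bruck, and S. Reich, "On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces," *Houston Journal of Mathematics*, vol. 4, pp. 1–9, 1978.

[12] Z. Opial, "Weak convergence of the sequence of successive approximations for nonexpansive mappings," *Bulletin of the American Mathematical Society*, vol. 73, pp. 591–597, 1967.

[13] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd edition, Wiley, 2006.

[15] S. Saejung, "Halpern's iteration in Banach spaces," *Nonlinear Analysis*, vol. 73, pp. 3431–3439, 2010.

[16] A. R. Barron, "Entropy and the central limit theorem," *The Annals of Probability*, vol. 14, pp. 336–342, 1986.
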